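\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cco}{\overline{\operatorname{conv}}^{\,*}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
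\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\WMax}{WMax}

\title{A Fermat Rule for Set Optimization Problems\\ without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weakly minimal solutions of set optimization problems under the lower less and the upper less relations. Bouza, Quintana, Tammer and Tuan proved a Fermat rule for these solutions when the objective is locally Lipschitzian, and raised the problem of relaxing this hypothesis. We show that it can be removed. First, we prove for each relation a mean value inequality that is valid for all closed-graph mappings between Asplund spaces. From it we deduce an approximate rule that needs no further hypothesis, and an exact rule of Fritz John type. In finite dimensions, the exact rule holds for every locally bounded mapping with closed graph. For Lipschitzian mappings, the same argument yields smaller multiplier sets than the known ones.
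\end{abstract}

\noindent{\small\textbf{Key Words:} set optimization, set relations, Fermat rule, coderivative, mean value inequality}

\vspace{2ex}\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 90C29, 90C46, 90C48}

\section{Introduction}

In a set optimization problem, every decision $x$ is evaluated by a subset $F(x)$ of an ordered vector space. The vector approach judges a decision by one efficient element of $F(x)$. The set approach, developed by Kuroiwa \cite{Kur}, compares whole images by means of a set relation. An account of both approaches and of their applications is given in \cite{KTZ}.

Our subject is necessary optimality conditions. For the vector approach, coderivative conditions are available for non-Lipschitzian mappings under normal compactness assumptions \cite{BM}. For the set approach, the existing results can be grouped as follows:

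\begin{itemize}
\item Conditions in the primal space \cite{Ha,Jahn15}.

These express that a suitable directional derivative of $F$ is nonnegative. They usually call for convex or compact images.

\item Conditions in the dual space for particular classes of mappings \cite{AO,BQT,Jahn17}.

The classes treated include Lipschitzian mappings with compact images, mappings given by finitely many smooth selections, and mappings described by functional constraints.

\item Conditions based on subdifferentials of set-valued mappings \cite{DF,DS}.

Here a subgradient is one linear operator that estimates the variation of the entire image. In \cite{DF}, this construction is applied to ideal solutions.
\end{itemize}

The work closest to ours is that of Bouza, Quintana, Tammer and Tuan \cite{BQTT}. Their Theorems 6.5(ii) and 6.6(ii) give a Fermat rule for the lower less and the upper less relation in Asplund spaces, in terms of the limiting coderivative of $F$ and the limiting normal cones to the optimal image $F(\xb)$ and to the feasible set $\Omega$. They assume that $F$ is locally Lipschitzian and that two auxiliary solution maps, an inner and an outer one, are inner semicompact. In \cite[Section 7]{BQTT} they propose replacing the Lipschitz property by a semicontinuity property. We are not aware of a later result that does so. Our results differ from theirs in these respects:

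\begin{itemize}
\item No Lipschitz property is needed for the Fritz John form of the rule (Theorem \ref{thm:main}(i)). We only ask for partial sequential normal compactness, which is automatic if the decision space is finite dimensional. The mapping may be discontinuous and may have empty values. If both spaces are finite dimensional, a closed graph and local boundedness suffice, and the rule involves at most $n+1$ points of $F(\xb)$, where $n$ is the number of variables (Corollary \ref{cor:finite}).

\item For Lipschitzian mappings the multiplier sets become smaller (Theorem \ref{thm:main}(ii)). In \cite{BQTT}, the multipliers attached to $\yb\in F(\xb)$ are collected from a whole set of points $\bar z$ comparable with $\yb$. We show that $\bar z=\yb$ is enough, and that fewer points $\yb$ have to be examined. Both reductions can be strict (Example \ref{ex:strict}).

\item The hypothesis on the inner solution map disappears, and the one on the outer map is weakened. An approximate rule holds with no hypothesis on $F$ other than a closed graph (Theorem \ref{thm:approx}).
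\end{itemize}

In full generality our exact rule contains the weak$^*$ closure of the normal cone to $\Omega$. Under the hypotheses of \cite{BQTT} this closure can be omitted if, for instance, the decision space is reflexive or separable, $\Omega$ is convex, or the image space is finite dimensional. Remark \ref{rem:compare} gives the precise comparison.

The proofs in \cite{BQTT} estimate the subdifferential of a sup-inf scalarizing functional by changing its sign and passing through Clarke's subdifferential, a step that relies on Lipschitz continuity. We instead separate the graph of $F$ from suitable convex sets. The tool is a geometric variant of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}, proved by an argument of Bishop--Phelps type (compare \cite{HIZ}). Related estimates for suprema of scalar functions are due to Mordukhovich and Nghia \cite{MN} for Lipschitzian data, and to P\'erez-Aros \cite{PA} for lower semicontinuous data, where singular multipliers also occur. They concern a fixed index set and do not involve its normal cone.

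Section \ref{sec:prelim} collects notation and tools, and Section \ref{sec:sep} contains the separation result. The mean value inequalities for the two relations are proved in Sections \ref{sec:l} and \ref{sec:u}. Section \ref{sec:opt} presents the optimality conditions together with examples, and Section \ref{sec:concl} contains final comments.

\section{Preliminaries}\label{sec:prelim}

The closed unit ball of any normed space, including a dual space, is written $\B$. Products carry the maximum norm, so their duals carry the sum norm. For $A\subseteq Z^*$, we write $\cl^*A$ for the weak$^*$ closure, $\cco A$ for the weak$^*$ closed convex hull, and $\sigma_A(z):=\sup_{z^*\in A}\ip{z^*}{z}$, with $\sup\emptyset=-\infty$. For $I\subseteq\R$ we put $IA:=\{ta\mid t\in I,\ a\in A\}$, and $\cone A:=\{0\}\cup(0,\infty)A$. If $A$ is convex and weak$^*$ compact and $0\notin A$, then $\cone A$ is convex and weak$^*$ closed.

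The dual cone of a closed convex cone $P\subseteq Z$ is $P^*:=\{z^*\mid \ip{z^*}{v}\ge0\ \forall v\in P\}$. By convex duality,
\begin{equation}\label{eq:dist}
\inf_{v\in P\cap\B}\ip{z^*}{v}=-\dist(z^*,P^*)\qquad(z^*\in Z^*).
\end{equation}
The following setting is in force throughout the paper.

\begin{Assumption}\label{ass}
The spaces $X$ and $Y$ are Asplund and $F:X\rightrightarrows Y$ is a set-valued mapping. The cone $K\subseteq Y$ is closed, convex, pointed and solid, and $e\in\Int K$ is scaled so that $e+\B\subseteq K$. The set $\Omega\subseteq X$ is closed and $\xb$ is a nonisolated point of $\Omega$.
\end{Assumption}

At an isolated point the normal cone to $\Omega$ is $X^*$, so nothing of interest is excluded. We denote by $\Sp$ the unit sphere of $X^*\times Y^*$ and set
\[
\Delta:=\{y^*\in K^*\mid\ip{y^*}{e}=1\},\qquad \eps_0:=\frac1{2(1+\|e\|)}.
\]
Since $\|k^*\|\le\ip{k^*}{e}$ for $k^*\in K^*$, the set $\Delta$ is a weak$^*$ compact base of $K^*$, and
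\begin{equation}\label{eq:e}
\|y^*\|\le\ip{y^*}{e}+(1+\|e\|)\dist(y^*,K^*)\qquad(y^*\in Y^*).
\end{equation}

\begin{Definition}
Let $A,B\subseteq Y$.
\begin{enumerate}
\item We put $\Min A:=\{y\in A\mid A\cap(y-K)=\{y\}\}$ and $\WMin A:=A\setminus(A+\Int K)$. Replacing $K$ by $-K$ gives $\Max A$ and $\WMax A$.
\item $A$ is strongly $K$-compact if $A_0\subseteq A\subseteq A_0+K$ for some compact set $A_0$.
\item The strict lower less and upper less relations are
\[
A\prec^{(l)}_KB:\Longleftrightarrow B\subseteq A+\Int K,\qquad A\prec^{(u)}_KB:\Longleftrightarrow A\subseteq B-\Int K.
\]
\end{enumerate}
\end{Definition}

We turn to the constructions of variational analysis, for which our reference is \cite{Mor}.

\begin{Definition}
Let $S$ be a subset of an Asplund space $Z$.
\begin{enumerate}
\item The Fr\'echet normal cone $\hat N(s,S)$ at $s\in S$ consists of all $s^*\in Z^*$ such that $\ip{s^*}{s'-s}\le o(\|s'-s\|)$ as $s'\to s$ in $S$. For $z\in Z$ and $\eps>0$ we abbreviate
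\[
N^\eps(z,S):=\bigcup_{s\in S\cap(z+\eps\B)}\hat N(s,S).
\]
\item The limiting normal cone $N(s,S)$ at $s\in S$ is the set of weak$^*$ limits of sequences $s_k^*\in N^{\eps_k}(s,S)$ with $\eps_k\to0$.
\item The coderivative of $F$ at $(\xb,\yb)\in\gph F$ is given by
\[
D^*F(\xb,\yb)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N((\xb,\yb),\gph F)\}.
\]
\end{enumerate}
\end{Definition}

We call $S$ locally closed around $s$ if $S\cap(s+\eps\B)$ is closed for some $\eps>0$. In that case $N(s,S)$ is the cone used in \cite{BQTT}, see \cite[Theorem 2.35]{Mor}.

\begin{Definition}
Let $\yb\in F(\xb)$. The mapping $F$ is called:
\begin{enumerate}
\item Lipschitz-like at $(\xb,\yb)$ with modulus $\ell$, if there are neighborhoods $U$ of $\xb$ and $V$ of $\yb$ with $F(x)\cap V\subseteq F(x')+\ell\|x-x'\|\B$ for all $x,x'\in U$. If $V=Y$ can be taken, $F$ is locally Lipschitzian at $\xb$.
\item partially sequentially normally compact (PSNC) at $(\xb,\yb)$, if $\|x_k^*\|\to0$ whenever $(x_k^*,y_k^*)\in N^{\eps_k}((\xb,\yb),\gph F)$, $\eps_k\to0$, $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$.
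\item closed at $\xb$, if $x_k\to\xb$, $y_k\in F(x_k)$ and $y_k\to y$ imply $y\in F(\xb)$.
\item inner semicompact at $\xb$, if for every $x_k\to\xb$ there are $y_k\in F(x_k)$ that converge along a subsequence.
\end{enumerate}
\end{Definition}

If $F$ is Lipschitz-like at $(\xb,\yb)$ with modulus $\ell$, then for small $\eps$ we have \cite[Theorem 1.43]{Mor}
\begin{equation}\label{eq:lip}
\|x^*\|\le\ell\|y^*\|\quad\text{for all }(x^*,y^*)\in N^\eps((\xb,\yb),\gph F).
\end{equation}
Hence Lipschitz-like mappings are PSNC. So is every mapping if $\dim X<\infty$.

Bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences. Besides this fact and Ekeland's variational principle, we need two known results. The first is a case of Fabian's fuzzy sum rule, and the second is due to Borwein and Fitzpatrick.

\begin{Theorem}[{\cite[Theorem 2.33]{Mor}}]\label{thm:fuzzy}
Let $Z$ be Asplund, let $f:Z\to\R$ be convex and Lipschitzian, and let $z_0$ be a local minimizer of $f$ on a set $S$ that is locally closed around $z_0$. Then for every $\eta>0$ there is $z\in z_0+\eta\B$ with $0\in\partial f(z)+N^\eta(z_0,S)+\eta\B$.
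\end{Theorem}

\begin{Theorem}[{\cite{BF}, see also \cite[Lemma 3.58]{Mor}}]\label{thm:wcg}
Let $Z$ be a weakly compactly generated (WCG) Banach space, for instance a reflexive or a separable one. If $S_1\supseteq S_2\supseteq\cdots$ are bounded subsets of $Z^*$, then every point of $\bigcap_j\cl^*S_j$ is the weak$^*$ limit of a sequence $s_j^*\in S_j$.
\end{Theorem}

The section ends with two lemmas on passing to the limit.

\begin{Lemma}\label{lem:hull}
Let $Z$ be Asplund, let $A_k$ be subsets of the unit ball of $Z^*$, and let $z_k^*\in\cco A_k$ converge weak$^*$ to $z^*$. Let $A$ be the set of weak$^*$ limits of sequences $a_j^*\in A_{k_j}$ with $k_j\to\infty$. Then:
\begin{enumerate}
\item $z^*\in\cco A$.
\item If $A\subseteq(0,\infty)D$, where $D$ is convex and weak$^*$ compact and $0\notin D$, then $z^*\in(0,\infty)D$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Given $z\in Z$, choose $a_k^*\in A_k$ with $\ip{a_k^*}{z}\ge\ip{z_k^*}{z}-1/k$. A subsequence converges to some $a^*\in A$, and $\ip{z^*}{z}\le\ip{a^*}{z}$. Statement (i) follows by separation. In (ii) we thus have $z^*\in\cone D$. Taking a vector $z$ on which all elements of $D$ are negative, we get $\ip{z^*}{z}\le\ip{a^*}{z}<0$, so $z^*\ne0$.
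\end{proof}

\begin{Lemma}\label{lem:nonzero}
Let $\yb\in F(\xb)$, $\theta\in\{-1,1\}$ and $\eps_k\to0$. Suppose that $(x_k^*,y_k^*)\in\Sp$ converges weak$^*$ to $(x^*,y^*)$, that $\dist(y_k^*,K^*)\to0$, and that $\theta(x_k^*,-y_k^*)\in N^{\eps_k}((\xb,\yb),\gph F)$. Then $y^*\in K^*$ and $\theta x^*\in D^*F(\xb,\yb)(\theta y^*)$. Moreover:
\begin{enumerate}
\item If $F$ is PSNC at $(\xb,\yb)$, then $(x^*,y^*)\ne0$.
\item If $F$ is Lipschitz-like at $(\xb,\yb)$ with modulus $\ell$, then $(1+\ell)^{-1}\le\ip{y^*}{e}\le\|e\|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The first assertion is immediate from the definitions. If $(x^*,y^*)=0$, then $\|y_k^*\|\to0$ by \eqref{eq:e}, and the PSNC property gives $\|x_k^*\|\to0$, which is impossible on $\Sp$. In (ii), inequality \eqref{eq:lip} gives $(1+\ell)^{-1}\le\|y_k^*\|\le1$ for large $k$, and we apply \eqref{eq:e} again.
\end{proof}

\section{Witnesses and Separation of Closed Sets}\label{sec:sep}

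When $F(x)$ fails to be strictly smaller than $F(\xb)$, the failure is certified by a single point of $Y$. Our analysis is localized at such points.

\begin{Definition}
The sets of lower and upper witnesses of $x\in X$ are
\[
A_l(x):=F(\xb)\setminus(F(x)+\Int K),\qquad A_u(x):=F(x)\setminus(F(\xb)-\Int K).
\]
\end{Definition}

Thus, for $r\in\{l,u\}$, the relation $F(x)\prec_K^{(r)}F(\xb)$ fails if and only if $A_r(x)\ne\emptyset$.

\begin{Remark}\label{rem:scal}
The scalarization in \cite{BQTT} is built from $\Psi_e(y):=\inf\{t\mid y\in te-K\}$, which satisfies $\partial\Psi_e(0)=\Delta$, and from
\[
g_l(x,y):=\inf_{z\in F(x)}\Psi_e(z-y),\qquad g_u(y):=\inf_{z\in F(\xb)}\Psi_e(y-z).
\]
The inner solution maps collect the minimizers in these two problems. The outer solution maps $S^{l,2}_F(x)$ and $S^{u,2}_F(x)$ collect the maximizers of $g_l(x,\cdot)$ on $F(\xb)$ and of $g_u$ on $F(x)$, respectively. Since $\Psi_e$ is negative exactly on $-\Int K$, we have $A_l(x)=\{y\in F(\xb)\mid g_l(x,y)\ge0\}$ and $A_u(x)=\{y\in F(x)\mid g_u(y)\ge0\}$. Consequently, $S^{r,2}_F(x)\subseteq A_r(x)$ whenever $A_r(x)\ne\emptyset$.
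\end{Remark}

A witness provides a convex set that misses $\gph F$ or $F(\xb)$, possibly at distance zero. The next lemma turns this information into a normal vector. It is a version of the Clarke--Ledyaev inequality \cite{CL} for indicator functions, in which disjointness takes the place of positive distance.

\begin{Lemma}\label{lem:sep}
Let $Z$ be Asplund, let $s\in S\subseteq Z$, and suppose that $S\cap(s+R\B)$ is closed. Let $B\subseteq Z$ be nonempty, closed and convex, with $\beta:=\sup_{b\in B}\|b\|<R$ and $S\cap(s+B)=\emptyset$. Then for every $\gamma>0$ there is $s^*\in N^R(s,S)$ such that
\[
\|s^*\|=1,\qquad\inf_{b\in B}\ip{s^*}{b}\ge-\gamma.
\]
\end{Lemma}
\begin{proof}
We may take $s=0$. Fix $0<\delta<\min\{\gamma/3,R-\beta\}$ and consider
\[
T:=\{(z,v,t)\in S\times Z\times[0,1]\mid z-v\in tB,\ \|v\|\le\delta(1-t)\}.
\]
On $T$ we have $\|z\|\le\beta+\delta<R$. As $B$ is closed and bounded, $T$ is closed. It contains $(0,0,0)$, and it has no point with $t=1$ because $S\cap B=\emptyset$. Choose $\eta>0$ with $\eta(\beta+6\delta+1)<1$. Ekeland's principle, applied to the function $-t$, gives $(z_0,v_0,t_0)\in T$ with
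\begin{equation}\label{eq:ek}
t-t_0\le\eta\big(\|z-z_0\|+\|v-v_0\|+|t-t_0|\big)\quad\text{for all }(z,v,t)\in T.
\end{equation}
Put $\tau_0:=(1-t_0)/2>0$ and $w:=-v_0/\tau_0$, so that $\|w\|\le2\delta$. The set
\[
D:=\{z_0+\tau(b+w+q)\mid0<\tau\le\tau_0,\ b\in B,\ \|q\|<\delta\}
\]
is open and convex, and $z_0\in\cl D$.

We claim that $D\cap S=\emptyset$. Suppose that a point $z=z_0+\tau(b+w+q)$ of $D$ lies in $S$, and let $t:=t_0+\tau$ and $v:=v_0+\tau(w+q)=(1-\tau/\tau_0)v_0+\tau q$. Then $z-v\in t_0B+\tau B=tB$ and
\[
\|v\|\le2\delta(\tau_0-\tau)+\delta\tau=\delta(1-t).
\]
Hence $(z,v,t)\in T$, and \eqref{eq:ek} yields $\tau\le\eta\tau(\beta+6\delta+1)<\tau$. This contradiction proves the claim.

Fix $c\in D$ and let $\psi(z):=\inf\{\lambda>0\mid z-c\in\lambda(D-c)\}$. This function is convex and Lipschitzian, $\psi(c)=0$, and $D=\{\psi<1\}$. By the claim, $\psi(z_0)=1$ and $z_0$ minimizes $\psi$ on $S$. Theorem \ref{thm:fuzzy} provides $z_k\to z_0$, $z_k^*\in\partial\psi(z_k)$ and $s_k^*\in N^R(0,S)$ with $\|z_k^*+s_k^*\|\to0$. The sequence $(z_k^*)$ is bounded, and the subgradient inequality at $c$ gives $\liminf_k\|z_k^*\|\ge1/\|c-z_0\|>0$. The same inequality at the points $z_0+\tau_0(b+w)\in D$ gives
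\[
\tau_0\sup_{b\in B}\ip{z_k^*}{b+w}\le1-\psi(z_k)+\ip{z_k^*}{z_k-z_0}\longrightarrow0.
\]
For large $k$, the vector $s^*:=s_k^*/\|s_k^*\|$ therefore satisfies $\ip{s^*}{b+w}\ge-\delta$ for all $b\in B$. It follows that $\ip{s^*}{b}\ge-3\delta\ge-\gamma$.
\end{proof}

We will use the lemma in the following form.

\begin{Proposition}\label{prop:sep}
Let $Z$ be Asplund, $s\in S\subseteq Z$, $\rho>0$ and $0<\eps\le1$, and suppose that $S\cap(s+2\rho\B)$ is closed. Let $P\subseteq Z$ be a closed convex cone and let $q,a\in Z$ with $\|q\|<\eps\rho$. If
\[
S\cap\big(s+q+\lambda a+(P\cap\rho\B)\big)=\emptyset\quad\text{for all small }\lambda>0,
\]
then
\[
\sup\big\{\ip{s^*}{q}\mid s^*\in N^{2\rho}(s,S),\ \|s^*\|=1,\ \dist(s^*,P^*)\le\eps\big\}\ge0.
\]
\end{Proposition}
\begin{proof}
Take any $\gamma>0$ with $\|q\|+2\gamma<\eps\rho$, and a small $\lambda>0$ with $\lambda\|a\|\le\gamma$. Apply Lemma \ref{lem:sep} with $R=2\rho$ and $B=q+\lambda a+(P\cap\rho\B)$. In view of \eqref{eq:dist}, we obtain a unit vector $s^*\in N^{2\rho}(s,S)$ with
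\[
\rho\dist(s^*,P^*)\le\ip{s^*}{q}+2\gamma.
\]
This inequality implies both $\dist(s^*,P^*)\le\eps$ and $\ip{s^*}{q}\ge-2\gamma$.
\end{proof}

\section{Multipliers associated to the lower less relation}\label{sec:l}

For each relation we use three kinds of multipliers: approximate ones, limiting ones normalized on the sphere $\Sp$, and limiting ones normalized by $y^*\in\Delta$.

\begin{Definition}
\begin{enumerate}
\item For $y\in Y$ and $\eps>0$, let
\begin{align*}
G^\eps(y)&:=\cco\{(x^*,y^*)\in\Sp\mid(x^*,-y^*)\in N^\eps((\xb,y),\gph F),\ \dist(y^*,K^*)\le\eps\},\\
\Lambda_l^\eps(y)&:=\{x^*\mid\exists\,y^*\in-N^\eps(y,F(\xb))+\eps\B:\ (x^*,y^*)\in G^\eps(y)\}.
\end{align*}
\item For $\yb\in F(\xb)$, let
\begin{align*}
G(\yb)&:=\cco\{(x^*,y^*)\in\Sp\mid y^*\in K^*,\ x^*\in D^*F(\xb,\yb)(y^*)\},\\
G_\Delta(\yb)&:=\cco\{(x^*,y^*)\mid y^*\in\Delta,\ x^*\in D^*F(\xb,\yb)(y^*)\},\\
\Lambda_l(\yb)&:=\{x^*\mid\exists\,y^*\in-N(\yb,F(\xb)):\ (x^*,y^*)\in G(\yb)\},\\
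\Gamma_l(\yb)&:=\{x^*\mid\exists\,y^*\in-N(\yb,F(\xb)):\ (x^*,y^*)\in G_\Delta(\yb)\}.
\end{align*}
\end{enumerate}
\end{Definition}

The central result of this section is a mean value inequality. Note that the admissible distance from $x$ to $\xb$ depends neither on $F$ nor on the witness.

\begin{Theorem}\label{thm:mvl}
Let $0<\eps\le\eps_0$, $\|x-\xb\|<\eps^3/16$ and $y\in A_l(x)$, and suppose that $\gph F\cap((\xb,y)+\eps\B)$ is closed. Then
\[
\sup_{x^*\in\Lambda_l^\eps(y)}\ip{x^*}{x-\xb}\ge0.
\]
\end{Theorem}
\begin{proof}
Write $d:=x-\xb$ and $p:=\sigma_{G^\eps(y)}$, and consider the closed set $E:=F(\xb)\cap(y+\frac{\eps^2}8\B)$, which contains $y$. We first show that
\begin{equation}\label{eq:p}
p(d,z-y)\ge0\quad\text{for all }z\in E.
\end{equation}
Since $y\in A_l(x)$, the graph of $F$ misses $\{x\}\times(y-\lambda e-K)$ for every $\lambda>0$. Thus Proposition \ref{prop:sep} applies to
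\[
S=\gph F,\quad s=(\xb,z),\quad q=(d,y-z),\quad a=(0,-e),\quad P=\{0\}\times(-K),\quad\rho=\eps/4.
\]
Indeed, $\|q\|\le\eps^2/8<\eps\rho$ and $s+2\rho\B\subseteq(\xb,y)+\eps\B$. For $s^*=(x^*,-y^*)$ we have $\dist(s^*,P^*)=\dist(y^*,K^*)$ and $\ip{s^*}{q}=\ip{x^*}{d}+\ip{y^*}{z-y}$. This proves \eqref{eq:p}. In particular, $G^\eps(y)$ is a nonempty subset of the unit ball, so $p$ is sublinear and Lipschitzian with constant $1$.

Next, fix $0<\gamma<\eps/4$ and define a convex Lipschitzian function on $\R\times Y$ by
\[
\varphi(t,z):=p(td,z-y)+\gamma t+\tfrac\eps2\|z-y\|.
\]
Then $\varphi(0,y)=0$, while \eqref{eq:p} gives
\begin{equation}\label{eq:phi}
\varphi(t,z)\ge-(1-t)\|d\|+\gamma t+\tfrac\eps2\|z-y\|\quad\text{on }[0,1]\times E.
\end{equation}
By Ekeland's principle, there is $(t_0,z_0)\in[0,1]\times E$ with $\varphi(t_0,z_0)\le0$ that minimizes
\[
f(t,z):=\varphi(t,z)+\gamma|t-t_0|+\gamma\|z-z_0\|
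\]
on $[0,1]\times E$. From \eqref{eq:phi} we read off $t_0<1$ and $\|z_0-y\|\le2\|d\|/\eps<\eps^2/8$. Hence $(t_0,z_0)$ is a local minimizer of $f$ on $[0,\infty)\times F(\xb)$.

By the sum and chain rules of convex analysis, all subgradients of $f$ belong to
\[
\{(\ip{x^*}{d},y^*)\mid(x^*,y^*)\in G^\eps(y)\}+\big([0,2\gamma]\times(\tfrac\eps2+\gamma)\B\big).
\]
Theorem \ref{thm:fuzzy} with $\eta=\gamma$ now yields $(x^*,y^*)\in G^\eps(y)$, $t^*\le0$ and $z^*\in N^\eps(y,F(\xb))$ such that
\[
\ip{x^*}{d}+t^*\ge-3\gamma,\qquad\|y^*+z^*\|\le\tfrac\eps2+2\gamma\le\eps.
\]
So $x^*\in\Lambda_l^\eps(y)$ and $\ip{x^*}{d}\ge-3\gamma$. It remains to let $\gamma\to0$.
\end{proof}

Limits of approximate multipliers are described next.

\begin{Lemma}\label{lem:liml}
Let $\yb\in F(\xb)$ and $\eps_k\to0$, and let $x_k^*\in\Lambda_l^{\eps_k}(\yb)$ converge weak$^*$ to $x^*$.
\begin{enumerate}
\item If $F$ is PSNC at $(\xb,\yb)$ and $0\notin\Lambda_l(\yb)$, then $tx^*\in\Lambda_l(\yb)$ for some $t>0$.
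\item If $F$ is Lipschitz-like at $(\xb,\yb)$ with modulus $\ell$, then $tx^*\in\Gamma_l(\yb)$ for some $t\in(0,1+\ell]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $y_k^*$ correspond to $x_k^*$ as in the definition of $\Lambda_l^{\eps_k}(\yb)$. Along a subsequence, $y_k^*$ converges weak$^*$ to some $y^*\in-N(\yb,F(\xb))$. We apply Lemma \ref{lem:hull} to the sets whose closed convex hulls define $G^{\eps_k}(\yb)$, and denote by $A$ the resulting set of limits. Lemma \ref{lem:nonzero} with $\theta=1$ applies to every element of $A$.

(i) We obtain $A\subseteq(0,\infty)G(\yb)$. Moreover $0\notin G(\yb)$, since otherwise $0\in\Lambda_l(\yb)$. Lemma \ref{lem:hull}(ii) gives $t(x^*,y^*)\in G(\yb)$ for some $t>0$, and hence $tx^*\in\Lambda_l(\yb)$.

(ii) Now $A\subseteq[(1+\ell)^{-1},\|e\|]\,G_\Delta(\yb)$. The set on the right is convex and weak$^*$ closed, because the interval is compact and does not contain $0$. By Lemma \ref{lem:hull}(i) it contains $(x^*,y^*)$, which proves the statement.
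\end{proof}

\section{Multipliers associated to the upper less relation}\label{sec:u}

As in \cite{BQTT}, the convex hull is now taken over normals to $F(\xb)$, and the coderivative is not convexified.

\begin{Definition}
\begin{enumerate}
\item For $y\in Y$ and $\eps>0$, let
\[
H^\eps(y):=\cco\{z^*\in N^\eps(y,F(\xb))\mid\|z^*\|=1,\ \dist(z^*,K^*)\le\eps\},
\]
and let $\Lambda_u^\eps(y)$ be the set of all $x^*$ for which there is $y^*$ with
\[
(x^*,y^*)\in\Sp,\qquad(-x^*,y^*)\in N^\eps((\xb,y),\gph F),\qquad\dist(y^*,\cone H^\eps(y))\le\eps.
\]
\item For $\yb\in F(\xb)$, let $H(\yb):=\cco\big(\Delta\cap N(\yb,F(\xb))\big)$ and
\begin{align*}
\Lambda_u(\yb)&:=\{x^*\mid\exists\,y^*\in\cone H(\yb):\ (x^*,y^*)\in\Sp,\ -x^*\in D^*F(\xb,\yb)(-y^*)\},\\
\Gamma_u(\yb)&:=\{x^*\mid\exists\,y^*\in H(\yb):\ -x^*\in D^*F(\xb,\yb)(-y^*)\}.
\end{align*}
\end{enumerate}
\end{Definition}

By \eqref{eq:dist}, the function $\dist(\cdot,K^*)$ is convex and weak$^*$ lower semicontinuous. Together with \eqref{eq:e}, this shows that for $\eps\le\eps_0$,
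\begin{equation}\label{eq:H}
\dist(z^*,K^*)\le\eps\quad\text{and}\quad\ip{z^*}{e}\ge\tfrac12\qquad\text{for all }z^*\in H^\eps(y).
\end{equation}
In particular, $\cone H^\eps(y)$ is then convex and weak$^*$ closed.

\begin{Theorem}\label{thm:mvu}
Let $0<\eps\le\eps_0$, $\|x-\xb\|<\eps^3/16$ and $y\in A_u(x)$, and suppose that $\gph F\cap((\xb,y)+\eps\B)$ is closed. Then
\[
\sup_{x^*\in\Lambda_u^\eps(y)}\ip{x^*}{x-\xb}\ge0.
\]
\end{Theorem}
\begin{proof}
Since $y\in A_u(x)$, the set $F(\xb)$ misses $y+\lambda e+K$ for every $\lambda>0$. Proposition \ref{prop:sep} with $S=F(\xb)$, $s=z$, $q=y-z$, $a=e$, $P=K$ and $\rho=\eps/4$ shows that
\begin{equation}\label{eq:sH}
\sigma_{H^\eps(y)}(y-z)\ge0\quad\text{for all }z\in F(\xb)\cap(y+\tfrac{\eps^2}8\B).
\end{equation}
This allows us to replace $K$, near $y$, by the closed convex cone
\[
Q:=\{v\in Y\mid\ip{z^*}{v}\ge0\ \ \forall z^*\in H^\eps(y)\}.
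\]
Indeed, if $v\in Q$ and $\lambda>0$, then $\sigma_{H^\eps(y)}(-\lambda e-v)\le-\lambda/2$ by \eqref{eq:H}. Comparing with \eqref{eq:sH}, we find
\[
F(\xb)\cap\big(y+\lambda e+(Q\cap\tfrac{\eps^2}{16}\B)\big)=\emptyset\quad\text{for all small }\lambda>0.
\]
Hence Proposition \ref{prop:sep} can be applied a second time, with
\[
S=\gph F,\quad s=(x,y),\quad q=(\xb-x,0),\quad a=(0,e),\quad P=\{0\}\times Q,\quad\rho=\eps^2/16.
\]
Here $\|q\|<\eps\rho$ and $s+2\rho\B\subseteq(\xb,y)+\eps\B$. The bipolar theorem gives $Q^*=\cone H^\eps(y)$. For $s^*=(-x^*,y^*)$ we therefore have $\dist(s^*,P^*)=\dist(y^*,\cone H^\eps(y))$ and $\ip{s^*}{q}=\ip{x^*}{x-\xb}$, and the assertion follows.
\end{proof}

\begin{Lemma}\label{lem:limu}
Lemma \ref{lem:liml} remains true with $\Lambda_u^{\eps_k}$, $\Lambda_u$ and $\Gamma_u$ in place of $\Lambda_l^{\eps_k}$, $\Lambda_l$ and $\Gamma_l$.
\end{Lemma}
\begin{proof}
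We may assume $\eps_k\le\eps_0$. Let $y_k^*$ correspond to $x_k^*$ as in the definition of $\Lambda_u^{\eps_k}(\yb)$, and choose $h_k^*\in\cone H^{\eps_k}(\yb)$ with $\|y_k^*-h_k^*\|\le2\eps_k$. We claim that, along a subsequence,
\[
y_k^*\xrightarrow{w^*}y^*\in\cone H(\yb),\qquad\dist(y_k^*,K^*)\to0.
\]
This is clear if $h_k^*=0$ infinitely often. Otherwise write $h_k^*=\lambda_kz_k^*$ with $\lambda_k>0$ and $z_k^*\in H^{\eps_k}(\yb)$. By \eqref{eq:H}, the numbers $\lambda_k\le2\ip{h_k^*}{e}$ are bounded and $\dist(y_k^*,K^*)\le(2+\lambda_k)\eps_k$. Pass to a subsequence with $\lambda_k\to\lambda$ and $z_k^*\xrightarrow{w^*}z^*$. Every weak$^*$ limit of unit normals from the definition of the sets $H^{\eps_k}(\yb)$ lies in $K^*\cap N(\yb,F(\xb))$ and is nonzero by \eqref{eq:H}. It thus belongs to $(0,\infty)H(\yb)$. Lemma \ref{lem:hull}(ii) gives $z^*\in(0,\infty)H(\yb)$, and the claim holds with $y^*=\lambda z^*$.

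Now apply Lemma \ref{lem:nonzero} with $\theta=-1$. We get $-x^*\in D^*F(\xb,\yb)(-y^*)$, and we can take $t=1/(\|x^*\|+\|y^*\|)$ in (i) and $t=1/\ip{y^*}{e}$ in (ii).
\end{proof}

\section{Optimality conditions for set optimization problems}\label{sec:opt}

We now apply the mean value inequalities to the problem
\begin{equation}\label{sop}
\min_{x\in\Omega}\ F(x).\tag{$\mathcal{SOP}$}
\end{equation}

\begin{Definition}
For $r\in\{l,u\}$, the point $\xb$ is a local $r$-weakly minimal solution of \eqref{sop} if it has a neighborhood $U$ such that no $x\in(\Omega\cap U)\setminus\{\xb\}$ satisfies $F(x)\prec_K^{(r)}F(\xb)$. Equivalently, $A_r(x)\ne\emptyset$ for all these $x$.
\end{Definition}

These are the local $\preceq_K^{(r)}$-weakly minimal solutions of \cite{BQTT}. We will repeatedly use that, by definition,
\begin{equation}\label{eq:mono}
\Lambda_r^\eps(y)\subseteq\Lambda_r^{\eps'}(y')\subseteq\B\quad\text{whenever }\eps+\|y-y'\|\le\eps'.
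\end{equation}
The constraint is handled by the next lemma, in which
\[
N_\mu:=\bigcap_{j\ge1}\cl^*\big(N^{1/j}(\xb,\Omega)\cap(\mu+1)\B\big)\qquad(\mu>0).
\]
If $X$ is WCG, then $N_\mu\subseteq N(\xb,\Omega)$ by Theorem \ref{thm:wcg}.

\begin{Lemma}\label{lem:dual}
Let $D_j\subseteq\mu\B$ be nonempty, convex and weak$^*$ compact subsets of $X^*$. Suppose that, for each $j$, we have $\sigma_{D_j}(x-\xb)\ge0$ for all $x\in\Omega$ near $\xb$. Then there are $c_j^*\in D_j$ with a subsequence converging weak$^*$ to a point $c^*$ such that $-c^*\in N(\xb,\Omega)\cap N_\mu$.
\end{Lemma}
\begin{proof}
The point $\xb$ is a local minimizer of $\sigma_{D_j}(\cdot-\xb)$ on $\Omega$, and all subgradients of this function lie in $D_j$. Theorem \ref{thm:fuzzy} gives $c_j^*\in D_j$ and $n_j^*\in N^{1/j}(\xb,\Omega)$ with $\|c_j^*+n_j^*\|\le1/j$. Then $\|n_j^*\|\le\mu+1$, and any weak$^*$ convergent subsequence has the required property.
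\end{proof}

Our first optimality condition requires neither continuity nor compactness.

\begin{Theorem}\label{thm:approx}
Suppose that $\gph F$ is closed and that $\xb$ is a local $r$-weakly minimal solution of \eqref{sop}, with neighborhood $U$. Choose any $y(x)\in A_r(x)$ for $x\in(\Omega\cap U)\setminus\{\xb\}$. Then
\[
0\in\bigcap_{\eps>0}\cco\Bigg(\bigcup_{\substack{x\in\Omega\cap U\\0<\|x-\xb\|<\eps}}\Lambda_r^\eps(y(x))\Bigg)+N(\xb,\Omega).
\]
\end{Theorem}
\begin{proof}
Let $C^\eps$ denote the closed convex hull in this formula. By Theorems \ref{thm:mvl} and \ref{thm:mvu}, the sets $D_j:=C^{\eps_0/j}$ satisfy the hypotheses of Lemma \ref{lem:dual}. Since $C^\eps$ decreases as $\eps\downarrow0$, the resulting point $c^*$ belongs to every $C^\eps$.
\end{proof}

For a rule at the point $\xb$ itself, the witnesses have to accumulate somewhere.

\begin{Definition}
A set $W\subseteq F(\xb)$ is an $r$-witness set if every sequence in $\Omega\setminus\{\xb\}$ converging to $\xb$ has a subsequence $(x_k)$ for which some $y_k\in A_r(x_k)$ converge to a point of $W$.
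\end{Definition}

\begin{Proposition}\label{prop:W}
Let $\xb$ be a local $r$-weakly minimal solution of \eqref{sop}.
\begin{enumerate}
\item If $r=l$ and $F(\xb)$ is strongly $K$-compact, then $\cl\Min F(\xb)$ is a compact $l$-witness set.
\item If $r=u$, $\dim Y<\infty$, $\gph F$ is closed and $F$ is locally bounded at $\xb$, then
\[
\WMax F(\xb)\cap\limsup_{x\to\xb}\Max F(x)
\]
is a compact $u$-witness set. Here $\limsup$ is the Painlev\'e--Kuratowski outer limit.
\item Let $F$ be locally Lipschitzian and closed at $\xb$, and let $S_F^{r,2}$ be inner semicompact at $\xb$. Then $\WMin F(\xb)$ for $r=l$, and $\WMax F(\xb)$ for $r=u$, is an $r$-witness set. If $\dim Y<\infty$, it contains a compact one.
\end{enumerate}
\end{Proposition}
\begin{proof}
A compact set $A\subseteq Y$ satisfies $A\subseteq\Min A+K$ and $A\subseteq\Max A-K$, see \cite[Proposition 9.3.7]{KTZ}.

(i) Let $A_0\subseteq F(\xb)\subseteq A_0+K$ with $A_0$ compact. Then $\Min F(\xb)=\Min A_0$, so $\cl\Min F(\xb)$ is a compact subset of $F(\xb)$. For $y\in A_l(x)$ there is $y'\in\Min F(\xb)\cap(y-K)$, and $y'$ again belongs to $A_l(x)$. Thus the witnesses can be chosen in that compact set.

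(ii) The images near $\xb$ are compact, so in the same way the witnesses can be chosen in $\Max F(x)$. They are bounded. Their cluster points as $x\to\xb$ lie in $F(\xb)$ and outside the open set $F(\xb)-\Int K$, hence in the stated set. This set is closed and bounded.

(iii) Let $W$ be the set in question, which is closed. Suppose that $x_k\to\xb$, $y_k\in A_r(x_k)$ and $y_k\to\yb$. Then $\yb\in F(\xb)$, and we claim that $\yb\in W$. For $r=u$ this follows as in (ii). For $r=l$, assume that $\yb-z\in\Int K$ with $z\in F(\xb)$. The Lipschitz property gives $z_k\in F(x_k)$ with $z_k\to z$. Then $y_k\in z_k+\Int K$ for large $k$, a contradiction. By Remark \ref{rem:scal}, $W$ is an $r$-witness set. In particular, there is $R$ such that $A_r(x)\cap R\B\ne\emptyset$ for all $x\in\Omega\setminus\{\xb\}$ near $\xb$. If $\dim Y<\infty$, the claim shows that $W\cap R\B$ is a compact $r$-witness set.
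\end{proof}

The next proposition carries out the passage to the limit. We write $L_r(\yb)$ for the set of weak$^*$ limits of sequences $x_k^*\in\Lambda_r^{\eps_k}(\yb)$ with $\eps_k\to0$.

\begin{Proposition}\label{prop:limit}
Let $W$ be an $r$-witness set such that $\gph F$ is locally closed around every point of $\{\xb\}\times W$, and put $L:=\bigcup_{\yb\in W}L_r(\yb)$. Let $C\subseteq X^*$ be convex and weak$^*$ compact. Suppose that for each $x^*\in L$ there is $t(x^*)>0$ with $t(x^*)x^*\in C$. Then
\[
0\in C+\cl^*N(\xb,\Omega).
\]
The closure can be omitted if $W$ is compact, or if $X$ is WCG and $t(\cdot)$ is bounded.
\end{Proposition}
\begin{proof}
We begin with a construction. Let $x_k\to\xb$ in $\Omega\setminus\{\xb\}$, and let $\gamma_k>0$ be arbitrary. Along a subsequence there are $y_k\in A_r(x_k)$ with $y_k\to\yb\in W$. For large $k$, Theorem \ref{thm:mvl} or \ref{thm:mvu} applies to $x_k$ and $y_k$ with $\eps=3\|x_k-\xb\|^{1/3}$. Using \eqref{eq:mono} and taking a further subsequence, we obtain $\eps_k\to0$ and $x_k^*$ with
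\begin{equation}\label{eq:key}
x_k^*\in\Lambda_r^{\eps_k}(\yb),\qquad\ip{x_k^*}{x_k-\xb}\ge-\gamma_k,\qquad x_k^*\xrightarrow{w^*}x^*\in L.
\end{equation}
As $\xb$ is not isolated, this also shows that $L\ne\emptyset$.

We treat the general case and the WCG case together. In the former, put $N_0:=\cl^*N(\xb,\Omega)$ and $\mu_k:=k$. In the latter, put $N_0:=N_\mu$ and $\mu_k:=\mu$, where $\mu$ is a bound for $t(\cdot)$. It suffices to show that $C\cap(-N_0)\ne\emptyset$. Suppose the contrary. Since $C$ is compact and $N_0$ is closed in the weak$^*$ topology, there is a convex, weak$^*$ closed, weak$^*$ neighborhood $V$ of $0$ with $(C+V)\cap(-N_0)=\emptyset$. The sets
\[
D_k:=(C+V)\cap\mu_k\B
\]
are convex and weak$^*$ compact, and they are nonempty for large $k$ because $L\neq\emptyset$. For each such $k$, the conclusion of Lemma \ref{lem:dual} fails for the constant sequence equal to $D_k$. Hence there is $x_k\in\Omega$ with
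\[
0<\|x_k-\xb\|<1/k,\qquad\beta_k:=-\sigma_{D_k}(x_k-\xb)>0.
\]
Apply \eqref{eq:key} with $\gamma_k=\beta_k/k$, and let $t:=t(x^*)$. For large $k$ in the subsequence we have $tx_k^*\in D_k$, and so
\[
-t\beta_k/k\le\ip{tx_k^*}{x_k-\xb}\le-\beta_k.
\]
This is impossible for $k>t$.

Finally, let $W$ be compact. We may assume that $0\notin C$. Put $B_j:=\bigcup_{\yb\in W}\Lambda_r^{1/j}(\yb)$. For fixed $j$, the vectors $x_k^*$ in \eqref{eq:key} eventually belong to $B_j$, so $B_j\ne\emptyset$. Moreover, $\sigma_{B_j}(x-\xb)\ge0$ for all $x\in\Omega$ near $\xb$: a sequence $x_k\to\xb$ violating this would contradict \eqref{eq:key} with $\gamma_k=-\sigma_{B_j}(x_k-\xb)/2$. Lemma \ref{lem:dual} gives $c_j^*\in\cco B_j$ converging, along a subsequence, to some $c^*\in-N(\xb,\Omega)$. By the compactness of $W$ and \eqref{eq:mono},
\begin{equation}\label{eq:closed}
\text{every weak$^*$ limit of a sequence $b_i^*\in B_{j_i}$ with $j_i\to\infty$ belongs to $L$.}
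\end{equation}
Since $L\subseteq(0,\infty)C$, Lemma \ref{lem:hull}(ii) yields $c^*\in(0,\infty)C$. As $N(\xb,\Omega)$ is a cone, we conclude that $0\in C+N(\xb,\Omega)$.
\end{proof}

We arrive at the main result of the paper.

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass}, let $r\in\{l,u\}$ and let $\xb$ be a local $r$-weakly minimal solution of \eqref{sop}. Let $W$ be an $r$-witness set such that $\gph F$ is locally closed around every point of $\{\xb\}\times W$.
\begin{enumerate}
\item If $F$ is PSNC at every point of $\{\xb\}\times W$, in particular if $\dim X<\infty$, then
\begin{equation}\label{eq:FJ}
0\in\cco\Big(\bigcup_{\yb\in W}\Lambda_r(\yb)\Big)+\cl^*N(\xb,\Omega).
\end{equation}
\item If $F$ is Lipschitz-like with a common modulus $\ell$ at every point of $\{\xb\}\times W$, then
\begin{equation}\label{eq:KKT}
0\in\cco\Big(\bigcup_{\yb\in W}\Gamma_r(\yb)\Big)+\cl^*N(\xb,\Omega).
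\end{equation}
\end{enumerate}
In both statements, $\cl^*N(\xb,\Omega)$ can be replaced by $N(\xb,\Omega)$ if $W$ is compact, $\Omega$ is convex, or $\dim X<\infty$. In (ii), this is also possible if $X$ is WCG.
\end{Theorem}
\begin{proof}
(i) Let $C$ be the closed convex hull in \eqref{eq:FJ}, a subset of $\B$. If $0\in C$, there is nothing to prove. Otherwise, part (i) of Lemmas \ref{lem:liml} and \ref{lem:limu} shows that Proposition \ref{prop:limit} applies to $C$.

(ii) Let $C$ be the intersection of the closed convex hull in \eqref{eq:KKT} with $(1+\ell)\B$. Since $L\subseteq\B$, part (ii) of the same lemmas shows that Proposition \ref{prop:limit} applies with $t(\cdot)\le1+\ell$.

The last two assertions follow from Proposition \ref{prop:limit} and from the fact that $N(\xb,\Omega)$ is weak$^*$ closed when $\Omega$ is convex or $\dim X<\infty$.
\end{proof}

\begin{Remark}\label{rem:compare}
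The hypotheses of \cite[Theorems 6.5(ii) and 6.6(ii)]{BQTT} include those of Proposition \ref{prop:W}(iii), as well as the local closedness of $\gph F$ at the corresponding points. Hence they imply the hypotheses of Theorem \ref{thm:main}(ii) with $W=\WMin F(\xb)$ or $W=\WMax F(\xb)$. The inner semicompactness of the inner solution maps, which is also required there, is not used.

The conclusions in \cite{BQTT} have the form \eqref{eq:KKT} with this $W$, without the closure of the normal cone, and with larger sets in place of $G_\Delta(\yb)$ and $H(\yb)$. Writing $\Delta_v:=\{y^*\in\Delta\mid\ip{y^*}{v}=0\}$, these larger sets are
\begin{gather*}
\cco\bigcup_{\bar z\in F(\xb)\cap(\yb-\bd K)}\{(x^*,y^*)\mid y^*\in\Delta_{\bar z-\yb},\ x^*\in D^*F(\xb,\bar z)(y^*)\},\\
\cco\bigcup_{\bar z\in F(\xb)\cap(\yb+\bd K)}\Delta_{\bar z-\yb}\cap N(\bar z,F(\xb)).
\end{gather*}
Our sets keep only the term $\bar z=\yb$. Thus Theorem \ref{thm:main}(ii) contains and sharpens both results whenever $X$ is WCG, $Y$ is finite dimensional, or $N(\xb,\Omega)$ is weak$^*$ closed. If all three conditions fail and there is no compact witness set, we obtain the smaller multiplier sets only together with the closure of the normal cone.
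\end{Remark}

In finite dimensions the rule is a finite system, and its hypotheses concern $F$ alone.

\begin{Corollary}\label{cor:finite}
Let $X=\R^n$ and $Y=\R^m$, let $\gph F$ be closed, and let $\xb$ be a local $r$-weakly minimal solution of \eqref{sop}.
\begin{enumerate}
\item If $r=l$ and $F(\xb)$ is strongly $K$-compact, there are $\yb_0,\dots,\yb_n\in\cl\Min F(\xb)$ and pairs $(x_{ij}^*,y_{ij}^*)\in\R^n\times K^*$, $0\le i\le n$, $0\le j\le n+m$, not all zero, with
\[
x_{ij}^*\in D^*F(\xb,\yb_i)(y_{ij}^*),\qquad-\sum_jy_{ij}^*\in N(\yb_i,F(\xb)),\qquad-\sum_{i,j}x_{ij}^*\in N(\xb,\Omega).
\]
\item If $r=u$ and $F$ is locally bounded at $\xb$, there are points $\yb_0,\dots,\yb_n$ in the set $\WMax F(\xb)\cap\limsup_{x\to\xb}\Max F(x)$ and pairs $(x_i^*,y_i^*)$, $0\le i\le n$, not all zero, with
\[
x_i^*\in D^*F(\xb,\yb_i)(-y_i^*),\qquad y_i^*\in\conv\big(K^*\cap N(\yb_i,F(\xb))\big),\qquad\sum_ix_i^*\in N(\xb,\Omega).
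\]
\end{enumerate}
\end{Corollary}
\begin{proof}
Let $W$ be the compact witness set of Proposition \ref{prop:W}(i) or (ii). We claim that $-N(\xb,\Omega)$ contains a convex combination of $n+1$ elements of $\bigcup_{\yb\in W}\Lambda_r(\yb)$. This is trivial if the union contains $0$, so assume that it does not. In finite dimensions, $L\subseteq\cl B_j$ for every $j$, and \eqref{eq:closed} shows that $L$ is compact. Proposition \ref{prop:limit} with $C=\conv L$, followed by Carath\'eodory's theorem, gives a convex combination of $n+1$ elements of $L$ in $-N(\xb,\Omega)$. By Lemmas \ref{lem:liml} and \ref{lem:limu}, each of them is a positive multiple of an element of the union. Rescaling proves the claim.

The sets whose closed convex hulls define $G(\yb)$ and $H(\yb)$ are compact, so the closures are superfluous. We now insert the definition of $\Lambda_r$, using Carath\'eodory's theorem in $\R^{n+m}$ for $r=l$ and changing the sign of $x^*$ for $r=u$. Absorbing the convex weights into the multipliers gives the stated systems.
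\end{proof}

\begin{Remark}
The multipliers in $Y^*$ cannot all vanish if the following qualification condition holds: no nonempty finite sum of nonzero elements of $\bigcup_{\yb\in W}D^*F(\xb,\yb)(0)$ belongs to $-N(\xb,\Omega)$ for $r=l$, or to $N(\xb,\Omega)$ for $r=u$. In finite dimensions this is automatic for Lipschitz-like mappings, by \eqref{eq:lip}.

Replacing $F$ by $F+K$ does not change the $l$-weakly minimal solutions. Hence Corollary \ref{cor:finite}(i) applies to $F+K$ as soon as $F$ has a closed epigraph and $F(\xb)$ is strongly $K$-compact. This is a lower semicontinuity hypothesis of the kind proposed in \cite[Section 7]{BQTT}.
\end{Remark}

Three groups of examples complete the section. In all of them $\xb=0$, and $X=\Omega=\R$ unless stated otherwise. The first shows that multipliers with $y^*=0$ cannot be avoided once the Lipschitz property is dropped.

\begin{Example}
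Let $Y=\R^2$ with the maximum norm, $K=\R^2_+$, $e=(1,1)$, $a=(1,-1)$, and
\[
F(x):=\{a+x^{1/3}e,\ -a+\kappa xe\}+K,\qquad\kappa\in\{-1,1\}.
\]
For $\kappa=-1$ the origin is locally $l$-weakly minimal, with witness $a$ for small $x>0$ and $-a$ for small $x<0$. For $\kappa=1$ it is not.

The graph is the union of two closed sets. The first is $\{(x,y)\mid x\le(y_i-a_i)^3,\ i=1,2\}$, whose normal cone at boundary points with $x=0$ is $\R_+\times\{0\}$. The normals $(x^*,-y^*)$ to the second satisfy $x^*=\kappa\ip{y^*}{e}$. Thus $D^*F(0,\yb)(y^*)\subseteq\{\kappa\}$ for all $\yb\in F(0)$ and $y^*\in\Delta$, and the inclusion of \cite{BQTT} fails even when $\kappa=-1$. On the other hand, $\Min F(0)=\{a,-a\}$, $\Lambda_l(a)=\{1\}$ and $\Lambda_l(-a)=\{\kappa/2\}$. So \eqref{eq:FJ} with $W=\{a,-a\}$ holds exactly when the origin is a solution.
\end{Example}

Several of the remaining examples use $Y=\R^2$ with
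\begin{equation}\label{eq:frame}
\|(w,t)\|=3|w|+|t|,\qquad K=\{(w,t)\mid t\ge3|w|\},\qquad e=(0,1).
\end{equation}
Then $\Delta=\{(-q,1)\mid|q|\le3\}$. Let $h:\R^2\to\R$ be Lipschitzian, with constant at most $2$ in its second variable, and put
\[
F_l^h(x):=\{(w,t)\mid t\ge h(x,w)\},\qquad F_u^h(x):=\{(w,t)\mid t\le h(x,w)\}.
\]
The point $(w,h(0,w))$ is an $r$-witness of $x$ for $F_r^h$ if and only if $h(x,w)\ge h(0,w)$. At $\yb=(\bar w,h(0,\bar w))$, the pairs $(x^*,y^*)$ with $y^*\in\Delta$ supplied by the coderivative are $(p,(-q,1))$, where $(p,q)$ is a limiting subgradient of $h$ at $(0,\bar w)$ for $r=l$, and a limiting supergradient for $r=u$. The normals to $F^h_r(0)$ are described in the same way by $h(0,\cdot)$.

\begin{Example}\label{ex:strict}
For Lipschitzian mappings, \eqref{eq:KKT} can exclude points that are stationary in the sense of \cite{BQTT}.
\begin{enumerate}
\item Let $r=l$, $K=\R^2_+$, $e=(1,1)$ and $F(x):=\{(x,x),(-x,1)\}$. Both points of $F(0)$ are weakly minimal. In the rule of \cite{BQTT}, the point $(0,0)$ contributes the value $1$, and $(0,1)$ contributes $-1$ through $y^*=(1,0)$. So that rule holds. Proposition \ref{prop:W}(i) lets us test with $W=\{(0,0)\}$, and $\Gamma_l(0,0)=\{1\}$. Hence the origin is not a solution.

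\item Let $r=u$. In the setting \eqref{eq:frame}, take $h(x,w):=-x+\max\{0,\frac x2-|w+2x|\}$ and
\[
F(x):=\{(w,t)\mid|w|\le1,\ -1-x\le t\le h(x,w)\}\cup\{(1,3-x)\}.
\]
Around $(0,\yb)$ with $\yb\ne(0,0)$, the graph of $F$ is that of $x\mapsto F(0)-xe$, so $\Gamma_u(\yb)\subseteq\{-1\}$. The limiting supergradients of $h$ at the origin are $(-1,0)$ and the points of the segment from $(-\frac52,-1)$ to $(\frac32,1)$. Since $H(0,0)=\{(0,1)\}$, only $q=0$ is admitted, and $\Gamma_u(0,0)=\{-1,-\frac12\}$. Hence \eqref{eq:KKT} fails even with $W=\WMax F(0)$, and the origin is not a solution. In the rule of \cite{BQTT}, the additional point $\bar z=(1,3)$ makes all $q\in[0,3]$ admissible at $\yb=(0,0)$. This adds the value $\frac32$, so that rule holds.
\end{enumerate}
\end{Example}

The outer convex hull in \eqref{eq:KKT} is needed by \cite[Example 6.8]{BQTT}. We finally show that neither the inner convex hulls nor the two compactness hypotheses can be deleted.

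\begin{Example}
Items (i)--(iii) use the setting \eqref{eq:frame}.
\begin{enumerate}
\item \emph{The convex hull in $G_\Delta$.} Let $F=F_l^h$ with $h(x,w):=\max\{-x-|w|,\ x-2|w|\}$. Since $h(x,0)=|x|$, the origin is a solution with witness set $\{(0,0)\}$. The limiting subgradients of $h$ at the origin form the segments from $(-1,-1)$ to $(1,-2)$ and from $(-1,1)$ to $(1,2)$. As $h(0,w)=-|w|$, the normal cone condition forces $|q|=1$, and then $p=-1$. At $\bar w\ne0$ we also have $p=-1$. Without the convex hull in $G_\Delta$, inclusion \eqref{eq:KKT} would read $0\in\{-1\}$.

\item \emph{The convex hull in $H$.} Let $F=F_u^h$ with $h(x,w):=\max\{|w|-x,\ x\}$. Again the origin is a solution with witness set $\{(0,0)\}$. The limiting supergradients of $h$ at the origin are $(-1,\pm1)$ and $(1,0)$, and those of $h(0,\cdot)=|\cdot|$ are $\pm1$. At $\bar w\ne0$ we have $p=-1$. Without the convex hull in $H$, we would again obtain $0\in\{-1\}$.

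\item \emph{The witness set.} Let $F=F_r^h$ with $h(x,w):=\max\{-x,\ x-\exp(-|w|)\}$. For every $x$ there is $w$ with $h(x,w)\ge0=h(0,w)$, so the origin is $r$-weakly minimal. But $h=-x$ near each point $(0,\bar w)$. Hence \eqref{eq:FJ} and \eqref{eq:KKT} fail even with $W=F(0)$, although $F$ is Lipschitzian. Theorem \ref{thm:approx} still applies.

\item \emph{The PSNC property.} Let $X=\ell^2$, $Y=\R$, $K=\R_+$, $a:=(1/n)_{n\ge1}$ and $\Omega:=\R a$. Put $F(x):=\{\ip{a}{x}\}$ on the Hilbert cube $Q:=\{x\mid|x_n|\le n^{-2}\ \forall n\}$, and $F(x):=\emptyset$ elsewhere. Since $\Omega\cap Q=\{0\}$, the origin is $l$-weakly minimal with witness set $\{0\}$. The graph is convex and compact and $Q=-Q$ spans a dense subspace, so $D^*F(0,0)(y^*)=\{y^*a\}$. Therefore $\Lambda_l(0)=\{a/(1+\|a\|)\}$, while $N(0,\Omega)=a^\perp$, and \eqref{eq:FJ} fails.
\end{enumerate}
\end{Example}

\section{Conclusions}\label{sec:concl}

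The Fermat rule of \cite{BQTT} extends, in Fritz John form, to mappings that are not Lipschitzian or even continuous. This holds for both set relations and rests on Theorems \ref{thm:mvl} and \ref{thm:mvu}, which use only the closedness of the graph. Because these inequalities are local around one witness, they also reduce the multiplier sets in the Lipschitzian case.

Two matters are left open. We do not know whether the closure of $N(\xb,\Omega)$ in Theorem \ref{thm:main} is needed outside the cases listed there. Moreover, like other Fritz John conditions, \eqref{eq:FJ} holds automatically when multipliers with $y^*=0$ cancel each other. It would be useful to find refinements that remain informative at such points.

\end{document}
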